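# SYMMETRY-BREAKING CONVERGENCE OF TWO-LAYERED RELU NETWORKS FROM AN INITIALIZATION THAT IS ALMOST ALL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study population gradient flow for a student with $K$ ReLU nodes that learns a teacher with $K$ orthonormal nodes from Gaussian inputs in $\mathbb R^K$. Tian (2017a) proved convergence from a symmetric two-parameter family of initializations, and conjectured that it survives Gaussian noise. We prove this for the teacher-aligned initialization, with independent noise on all $K^2$ weights and with the noise polynomially larger than the signal. Suppose each student node starts with cosine $a=K^{-\alpha}$ to its teacher node, where $0<\alpha<1/6$. Then the flow converges exactly to the teacher with probability tending to one. We also determine how it converges. The network stays on a plateau for time $(27\pi^2/32+o(1))a^{-2}$, and then all $K$ nodes specialize within a window whose length does not depend on $K$. No over-parameterization, weight tying or change of the algorithm is used.

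## 1 INTRODUCTION

How gradient descent assigns different features to interchangeable hidden nodes is a basic question about neural networks. A standard model for it is

$$g(\mathbf x;W)=\sum_{j=1}^K\sigma(w_j^\top\mathbf x),\qquad \mathcal L(W)=\tfrac12\,\mathbb E\big[(g(\mathbf x;W)-g(\mathbf x;W^*))^2\big],\tag{1}$$

where $\sigma$ is the ReLU, $\mathbf x\sim N(0,I_K)$, and the rows of $W^*$ are orthonormal. [Tian (2017a)] found an invariant plane of the gradient flow and proved convergence to $W^*$ from a region of that plane which reaches the origin. Conjecture 4.3 of that paper, repeated in [Tian (2017b)], asserts that convergence persists when noise is added to the initial weights.

Independent noise destroys the invariant plane and leaves $K^2$ coupled equations. A landscape argument alone cannot replace the symmetry, because $\mathcal L$ has spurious local minima [Safran & Shamir (2018); Arjevani & Field (2021); Huang et al. (2026)].

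We analyze the form of initialization used in Tian's experiments, a multiple of the teacher plus noise:

$$W(0)=\delta M,\qquad M=\frac{aW^*+G}{\sqrt{1+a^2}},\qquad G_{ij}\ \text{i.i.d.}\ N(0,1/K).\tag{2}$$

For $K^{-1/6+\varepsilon}\le a\le K^{-\varepsilon}$ we prove **(1)** exact convergence to $W^*$, **(2)** an asymptotic formula for the length of the plateau, and **(3)** simultaneous specialization of all nodes. In this range every student node starts almost orthogonal to every teacher node. We do not settle purely random initialization ($a=0$), nor noise around the other points of Tian's region.

Earlier convergence results at equal width are local or concern few nodes. [Zhong et al. (2017)] start close to the teacher. [Li & Yuan (2017)] need the perturbation to have small spectral norm relative to the signal, whereas here that ratio is as large as $K^{1/6-\varepsilon}$. [Li et al. (2026)] treat two nodes. [Zhu et al. (2025)] assume a small initialization that has already weakly recovered the teacher directions. Results from random initialization for many nodes use wider students, together with modified dynamics or other activations [Li et al. (2020); Ren et al. (2025); M. Zhou et al. (2026)].

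Plateaus have a long history in statistical physics [Saad & Solla (1996)]. Using a Gaussian closure assumption, [S. Zhou et al. (2026)] describe a wide student that first learns the teacher up to a rotation and specializes later. We prove this sequence of stages for Eqn. 2. We know of no earlier convergence theorem for Eqn. 1, with $K$ growing, from an asymmetric start whose overlaps all vanish.

Several ideas are borrowed. The gradient formula is Tian's. Comparison with a more symmetric dynamics appears in [Li et al. (2020); M. Zhou et al. (2026)]. Explicit singular-value flows follow [Saxe et al. (2013)], and the escape law $\dot y\propto y^3$ is the mechanism of [Ben Arous et al. (2021)]. Separating slow from fast motion by a retraction onto the slow manifold follows [Katzenberger (1991)].

Sec. 2 reduces the flow to a perturbed matrix equation. Sec. 3 solves the unperturbed equation, and Sec. 4 gives the main theorem. Sec. 5 concludes, and Sec. 6 contains the proofs.

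## 2 PRELIMINARY

### 2.1 NOTATION

By rotation we take $W^*=I$. We scale time so that $\dot W=-2\pi\nabla\mathcal L$. Fix $0<\varepsilon<1/12$ and assume

$$K^{-1/6+\varepsilon}\le a\le K^{-\varepsilon},\qquad K^{-1/\varepsilon}\le\delta\le1 .$$

The symbol $\lesssim$ hides constants depending on $\varepsilon$. The symbols $\prec$ and $O_\prec$ also hide powers of $\log K$. All statements hold with probability tending to one as $K\to\infty$. Put

$$\eta=K^{-1/2},\qquad\tilde\eta=\eta e^{\sqrt{\log K}},\qquad N_0=a^3K^{-\varepsilon},\qquad t_1=\log(1/N_0).$$

Then $a^4\le N_0$ and $\eta\le N_0K^{-2\varepsilon}$.

Let $n=\eta\mathbf 1$, $\Pi=nn^\top$ and $P=I-\Pi$. For a matrix $X$, $\tau(X)$ is the normalized trace, $\|X\|$ is the operator norm, $\|X\|_2^2=\tau(X^\top X)$ and $\|X\|_1=\tau|X|$. We write $X^\circ$ for the off-diagonal part, $X\circ Y$ for the entrywise product, and $\phi[X]$ for entrywise application of a function. Finally,

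$$\phi(u)=\arcsin u-u,\qquad\Phi(u)=\int_0^u\phi,\qquad b=\phi(1)=\tfrac\pi2-1 .$$

### 2.2 PROPERTIES OF THE GRADIENT FLOW

Let $r_i=|w_i|$, with mean $\bar r$, and let $R=\mathrm{diag}(r)$. Let $U=R^{-1}W$ have rows $u_i$, and let $\rho=UU^\top$. Define

$$x_i=U_{ii},\quad m_i=\sum_{k\ne i}r_k\rho_{ik}^2,\quad s=W^\top\mathbf 1-\mathbf 1,\quad\ell=K(1-\bar r),\quad\nu=\max_i|r_i-1|.$$

Let $\mathrm{off}$ be the largest absolute off-diagonal entry of $U$ or $\rho$.

Lemma 3.1 of [Tian (2017a)] states that $2\pi\,\mathbb E[\mathbf x\,1_{e^\top\mathbf x>0}\,\sigma(w^\top\mathbf x)]=(\pi-\theta)w+|w|\sin\theta\,e$, for a unit vector $e$ at angle $\theta$ to $w$. With $\Lambda_i=\sum_j(1-U_{ij}^2)^{1/2}-\sum_kr_k(1-\rho_{ik}^2)^{1/2}$ and $\mu_i=(1+\Lambda_i)/r_i-b$, it gives

$$\begin{aligned}\dot W&=\tfrac{\pi K}2\Pi(I-W)+\arcsin[U]-\arcsin[\rho]W+\mathrm{diag}(\Lambda)U\\&=\tfrac{\pi K}2\Pi(I-W)+\phi[U]-(\rho+\phi[\rho^\circ])W+\mathrm{diag}(\mu)W.\end{aligned}\tag{3}$$

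This field is locally Lipschitz while no row vanishes. Taking the inner product of row $i$ with $u_i$ in the two forms gives

$$\dot r_i=\ell+\beta_i-\tfrac\pi2s^\top u_i,\qquad\beta_i=\tfrac12-br_i-\tfrac12m_i+\sum_j\Phi(U_{ij})-\sum_{k\ne i}r_k\Phi(\rho_{ik}),\tag{4}$$

$$r_i\mu_i=\dot r_i+r_i+m_i-\sum_jU_{ij}\phi(U_{ij})+\sum_{k\ne i}r_k\rho_{ik}\phi(\rho_{ik})+\tfrac\pi2s^\top u_i.\tag{5}$$

The variables $s$ and $\ell$ relax at a rate of order $K$. To remove them, put $V=\Pi+PW/\bar r$ and $\tilde\mu_i=\mu_i-\dot{\bar r}/\bar r$.

**Lemma 2.1** *Up to time $t_0=K^{-1}\log^2K$, all $|U_{ij}|\lesssim a$. At time $t_0$ we have $\nu\prec\eta$ and*

$$V=\Pi+D_0PM+F_0+F_1,\qquad\|D_0-I\|\prec\eta,\quad\|F_0\|\prec1/K,\quad\|F_1\|_1\prec\eta/K,\tag{6}$$

*with $D_0$ diagonal. From now on, time is measured from $t_0$.*

*As long as $\|W\|\le10$ and $\nu\le1/2$, we have $|s|\lesssim\eta$, $|\ell|\lesssim1$ and $\|W-V\|\lesssim1/K$. Moreover, let $m(t)$ be bounded, $x(t)\in[-1,1]$, $\gamma=\phi(x)$ and $\lambda=1+m-x\gamma+O(1/K)$. Then*

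$$\dot V=P\,[\lambda V-VV^\top V+\gamma I+AV+F],\tag{7}$$

$$A=\mathrm{diag}(\tilde\mu-\lambda)+VV^\top-R^{-1}VV^\top R^{-1}-\phi[\rho^\circ],$$

$$F=\mathrm{diag}(\phi(x_i)-\gamma)+\phi[U^\circ]+O(1/K).$$

*Let $d_i=|m_i-m|+|x_i\phi(x_i)-x\gamma|+\mathrm{off}^2+|s^\top u_i|+1/K$, with mean $\bar d$. Then*

$$\tfrac{d}{dt}(r_i-\bar r)=-b(r_i-\bar r)+O(d_i+\bar d),\qquad|\tilde\mu_i-\lambda|\lesssim|r_i-1|+d_i+\bar d.\tag{8}$$

## 3 ROTATION-SYMMETRIC CASE

Dropping $A$ and $F$ leaves

$$\dot{\bar V}=P\,[\lambda\bar V-\bar V\bar V^\top\bar V+\gamma I],\qquad x=\tau(\bar V),\quad\gamma=\phi(x),\quad m=\|I-\bar V\bar V^\top\|_2^2 .\tag{9}$$

Here $\Pi\bar V=\Pi$, and $\lambda=1+m-x\gamma+O(1/K)$ is the multiplier that keeps $\|\bar V\|_2=1$. This is the constrained gradient flow of the energy $m/4-\Phi(x)$. It commutes with conjugation by every rotation that fixes $\mathbf 1$. This symmetry takes the place of Tian's invariant plane.

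The student first becomes nearly orthonormal. It keeps a fraction $8/(3\pi)$ of its overlap.

**Lemma 3.1** *Start Eqn. 9 at $\Pi+cPM$, where $c=1+O_\prec(\eta)$ normalizes. On $[0,t_1]$ we have $|x|\lesssim a$, $|\lambda-1|\lesssim e^{-t/2}$ and $m\prec e^{-t}$. Let $\Omega$ be an orthogonal polar factor of $\Pi+P\bar V(t_1)P$. Then*

$$\|\bar V(t)-\Omega\|_2^2\prec e^{-t},\qquad\|\bar V(t_1)-\Omega\|_1\prec a^3,\qquad\tau(\Omega)=\big(\tfrac8{3\pi}+o(1)\big)a,$$

*and the eigenvalues of $\Omega$ are asymptotically uniform on the circle.*

Next the eigenvalues drift along the circle toward $1$.

**Lemma 3.2** *Restart Eqn. 9 from $\Omega$ at time $t_1$. Then $\bar V=\Pi+\zeta_t(\Omega)P$ for a function $\zeta_t$ on the circle. Let $y_1$ be a small constant. There are an increasing function $y(t)$ and a time $T$ with $y(T)=y_1$ such that the following hold.*

*(1) On $[t_1,T]$, $x=y+O(y^3)$ and $\dot y=(1+o(1)+O(y))\,y^3/12$. Hence $T=(27\pi^2/32+o(1))a^{-2}$.*

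*(2) On $[t_1,T]$, $\|\zeta_t-\mathrm{id}\|_{C^1}\lesssim y$ and $|\lambda-1|+\|1-|\zeta_t|^2\|_{C^1}\lesssim y^3$.*

*(3) For each $c>0$, $x$ reaches $1-c$ within a time after $T$ that depends only on $c$ and $y_1$.*

## 4 GENERAL CASE

**Theorem 4.1** *Let $W(t)$ be the gradient flow started from Eqn. 2, with $a$ and $\delta$ as in Sec. 2.1. There is a constant $C=C(\varepsilon)$ such that, with probability tending to one, the following hold for some*

$$T=\Big(\frac{27\pi^2}{32}+o(1)\Big)\frac1{a^2}.$$

*(1) **Plateau.** For $t\le T$, $\ \max_{i,j}|\cos\angle(w_i(t),w_j^*)|\le C(1+T-t)^{-1/2}$.*

*(2) **Symmetry breaking.** For all $t\ge T$, $\ \|W(t)-W^*\|\le Ce^{-(t-T)/4}$.*

*In particular, $W(t)\to W^*$.*

The proof shows that Eqn. 7 follows Eqn. 9 for polynomially long times. There are two obstacles.

First, $M$ has very small singular values, and in those directions errors can grow to order one. We therefore do not keep the two flows close in operator norm. We show that their difference is spread thinly over all nodes.

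Second, the plateau is unstable, since a node that is slightly ahead moves further ahead. We show that these differences grow at most like $(y/a)^{3+\kappa}$, for a small $\kappa>0$. Initial fluctuations of size $K^{-1/2}$ then stay small when $a\ge K^{-1/6+\varepsilon}$.

The same calculation suggests that the exponent $1/6$ is a real threshold. Changing one overlap by $K^{-1/2}$ changes its exit time by about $a^{-3}K^{-1/2}$. When this is large, nodes should leave in sequence. The last $k$ nodes are then confined to $k$ dimensions, where noise of size $k^{-1/2}$ can hide their signal. This argument is heuristic, and we do not use it.

**Conjecture 4.2** *If $a\le K^{-1/6-\varepsilon}$, the probability of reaching a global minimum does not tend to one.*

## 5 CONCLUSION AND FUTURE WORK

Symmetry-breaking convergence in Eqn. 1 does not need a symmetric initialization. An overlap of $K^{-1/6+\varepsilon}$, hidden in independent noise, determines the limit of every node and the time at which all nodes specialize.

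Lemmas 2.1 and 6.6 also give convergence when $a$ exceeds a large constant. The intermediate range $K^{-o(1)}\le a\le O(1)$ is not covered. That range, Conjecture 4.2, the rest of Tian's region and finite samples are not addressed here.

## 6 APPENDIX

When we *assume* a bound along a trajectory, we work up to its first failure and prove a strictly better bound. Derivatives of norms are upper right derivatives.

### 6.1 RANDOM MATRICES

We use the following standard facts.

- $\|G\|\to2$, and the singular values of $G$ follow the quarter-circle law, whose mean is $8/(3\pi)$.
- The polar factor of $G$ is Haar distributed and independent of $|G|$. Its eigenvalues equidistribute on the circle.
- A function of $G$, or of a Haar matrix in $SO(K-1)$, that is $1$-Lipschitz in Frobenius norm deviates from its mean by $u$ with probability at most $2e^{-cKu^2}$. See [Meckes (2019)] for the Haar case.

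The *Schur norm* $\|X\|_S$ is the minimum, over factorizations $X=Y^\top Z$, of the product of the largest column lengths of $Y$ and $Z$. It is a norm, and

$$\max|X_{ij}|\le\|X\|_S\le\|X\|,\qquad\|X\circ Y\|\le\|X\|_S\|Y\|.$$

We may write $G=\Theta G'\Theta^\top$, where $\Theta$ is a Haar rotation fixing $\mathbf 1$, independent of $G'$. Call a matrix *invariant* if it equals $\Theta X'\Theta^\top$ with $X'$ a function of $G'$. A $2K\times2K$ matrix is invariant if its four blocks are. The matrix $\Omega$ can be chosen invariant, and then both solutions in Sec. 3 are invariant.

**Lemma 6.1** *Let $X,Y$ be invariant and bounded. Except with superpolynomially small probability:*

*(1) $|X_{ij}-\tau(X)1_{i=j}|+|(Xn)_i|\prec\eta$.*

*(2) If $X\succeq0$, then $X_{ii}\prec\tau(X)$.*

*(3) $\|X^\circ\circ Y^\circ-(\tau(XY^\top)-\tau(X)\tau(Y))\Pi\|\prec\eta$ and $\|X^\circ\circ X^\circ\circ X^\circ\|\prec\eta^2$.*

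*(4) Every bounded $U$ with $\|U-X\|_S\le N$, where $\tilde\eta\le N=o(1)$, has $\|\phi[U^\circ]\|\lesssim N^2$.*

**Proof** Condition on $G'$. The mean of $X$ is a combination of $P$ and $\Pi$, so concentration gives (1). Each eigenvector of $X$ has entries $\prec\eta$, which gives (2).

For (3), clip the off-diagonal entries at $\eta\log K$, which changes nothing outside a negligible event. For unit vectors $v,v'$, the bilinear forms of the two clipped products have Lipschitz constants $\prec\eta$ and $\prec\eta^2$ in $\Theta$. A net of $9^{2K}$ pairs $(v,v')$ gives the stated bounds around the means.

By permutation symmetry each mean is a multiple of $K\Pi-I$. Summing entries identifies the first. For the second, let $f_i=\Theta^\top Pe_i$. Given $f_1$, the vector $f_2+f_1/(K-1)$ has a symmetric law. So by (1), $X_{12}$ is a conditionally symmetric variable plus a function of $f_1$ of size $\prec\eta^2$. Thus $|\mathbb EX_{12}^3|\prec\eta^4$.

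For (4), let $Z=(U-X)^\circ$, so that $\|Z\|_S\le2N$. The entrywise cube of $U^\circ$ is

$$X^\circ\circ X^\circ\circ X^\circ+3(X^\circ\circ X^\circ)\circ Z+(3X^\circ+Z)\circ Z\circ Z .$$

Its norm is $\lesssim N^2$, by (3) and $\Pi\circ Z=Z/K$. The remainder $\phi(u)-u^3/6=O(|u|^5)$ has absolute row and column sums $\lesssim N^3$. ∎

We apply this lemma to polynomially many matrices that depend in a Lipschitz way on a few time parameters. A net makes it uniform, up to an additive $K^{-10}$.

**Lemma 6.2** *(1) For all $|c|\le1$ and $z\ge K^{-9/10}$, at most $CKz$ singular values of $cI+G$ are below $z$.*

*(2) Some $v\perp n$ satisfies $|PM(n-v)|^2+a^6|v|^2\prec a^3$.*

*(3) Let $M_\beta=\sqrt{1+\beta}\,M(I+\beta M^\top M)^{-1/2}$. Uniformly for $0\le\beta\lesssim a^{-3}$, $|\tau(M_\beta)|\lesssim a$. If also $\beta\to\infty$, then $\tau(M_\beta)=(\frac8{3\pi}+o(1))a$, and $M_\beta$ is within $o(1)$ of the polar factor of $G$ in $\|\cdot\|_2$.*

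**Proof** (1) We use the negative second moment identity [Tao & Vu (2010)]. It says that the sum of the inverse squared singular values equals the sum of the inverse squared distances from each row to the span of the others. Delete $k=\lceil Kz\rceil$ rows. With probability $1-Ke^{-c'k}$, all these squared distances exceed $k/(2K)$. So at most $2k$ singular values of the remaining matrix are below $z$. Interlacing and a net in $(c,z)$ finish the proof.

(2) The Gaussian vector $q_0=PMn$ is independent of $Z=PMP$. The minimum over $v$ is $a^6q_0^\top(a^6+ZZ^\top)^{-1}q_0$. By (1), its conditional mean is $\lesssim a^3$. Apply Markov's inequality.

(3) The map $G\mapsto M_\beta$ is $\sqrt{1+\beta}$-Lipschitz, so $\tau(M_\beta)$ fluctuates by $\prec a^{-3/2}/K=o(a)$. The density of $X=aI+G$ is a rotation-invariant function times $e^{Ka\operatorname{tr}X}$. Differentiating the change of variables $X\mapsto e^{\theta B}X$, with $B$ antisymmetric, gives

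$$\mathbb E\operatorname{tr}(B^2M_\beta)=-Ka\,\mathbb E[\operatorname{tr}(BM_\beta)\operatorname{tr}(BG)].$$

Summing over $B=e_ie_j^\top-e_je_i^\top$, $i<j$, gives

$$(K-1)\,\mathbb E\tau(M_\beta)=Ka\,\mathbb E\tau\big(M_\beta(G^\top-G)\big).$$

This proves the first claim. By (1), $\|M_\beta-M_{\beta'}\|_2^2\lesssim\min(\beta,\beta')^{-1/2}$. Comparing $M$ with $G$ at a large fixed $\beta'$ proves closeness to the polar factor. Then $\mathbb E\tau(M_\beta G^\top)\to8/(3\pi)$ and $\mathbb E\tau(M_\beta G)\to0$. ∎

### 6.2 PROPERTIES OF THE GRADIENT FLOW

**Proof of Lemma 2.1** On $[0,t_0]$ assume $\|U\|\le\log^2K$, $|r_i/\bar r-1|\le\frac12$ and $\bar r\le2$. Then $|\beta_i|\prec1$ and $|s|\prec\sqrt K$. Averaging Eqn. 4 gives $\dot{\bar r}=K(1-\bar r)+O_\prec(1)$. Hence $\bar r\asymp\delta+\min(Kt,1)$ and $\int dt/\bar r\prec1/K$.

Initially $|r_i-\bar r|\prec\delta\eta$, and its derivative is $\prec\sqrt K$. So $|r_i/\bar r-1|\prec\eta$ throughout. Eqns. 4 and 5 give $\mu_i=(\ell+O_\prec(1))/r_i$, so $D=\mathrm{diag}(\tilde\mu)$ satisfies $\int\|D\|\prec\eta$. The matrix $\tilde W=W/\bar r$ obeys

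$$\dot{\tilde W}=\tfrac{\pi K}2\Pi(I/\bar r-\tilde W)+D\tilde W+O_\prec(1/\bar r).$$

Thus $\|\Pi\tilde W\|\lesssim\log K$, and $\|\Pi\tilde W\|\le1+o(1)$ after time $t_0/2$. Since $PD-DP$ has rank at most two, Duhamel's formula for $P\tilde W$ gives the expansion in Eqn. 6 at every time up to $t_0$. This improves the assumptions and shows that $|U_{ij}|\lesssim a$.

While $\|W\|\le10$ and $\nu\le\frac12$, which includes $[t_0/2,t_0]$, Eqns. 3 and 4 give

$$\dot s=-\tfrac{\pi K}2s+O(\sqrt K(1+|\ell|)),\qquad\dot\ell=-K\ell+O(K+\sqrt K|s|).$$

Hence $|s|\lesssim\eta$ and $|\ell|+|\dot{\bar r}|\lesssim1$ from $t_0$ on. It follows that $\|W-V\|\lesssim1/K$, and Eqn. 7 is a rearrangement of Eqn. 3.

For Eqn. 8, subtract from Eqn. 4 its average, and use $|\Phi(u)-\Phi(u')|\le|u\phi(u)-u'\phi(u')|$. Then insert the result in Eqn. 5. ∎

The energy of Eqn. 9 decreases and $m(0)=1+o(1)$, so $\lambda\le3$ for all the solutions we use. If $\|A\|,\|F\|\le1$, the top singular value $z$ of $PV$ satisfies $\dot z\le4z-z^3+3$, so it stays below $3$. Thus $\bar V$ is bounded, and the hypotheses of Lemma 2.1 persist under each assumption made below.

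Let $\mathrm{sym}(X)=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ and $\mathbf P=\mathrm{diag}(P,I)$. Given an invariant solution $\bar V$ of Eqn. 9, we use its scalars in Eqn. 7 and write

$$H=\mathrm{sym}V,\quad\bar H=\mathrm{sym}\bar V,\quad J=\mathrm{sym}\,\Omega,\quad E=H-\bar H,\quad S=I-H^2,\quad\bar S=I-\bar H^2 .$$

Then $E=\mathbf PE\mathbf P$ and

$$\dot E=\mathbf P[\lambda E-(H^3-\bar H^3)+\mathrm{sym}(AV+F)]\mathbf P.\tag{10}$$

The definitions, Lemma 6.1(1), and the bound on a norm by absolute row and column sums give

$$\begin{gathered}\mathrm{off}+\max|x_i-x|\lesssim\tilde\eta+\max|E_{ij}|+\nu,\qquad\|\phi[U^\circ]\|\lesssim\mathrm{off},\qquad\|\phi[\rho^\circ]\|\lesssim\mathrm{off}\cdot\max m_i,\\m_i=(1+O(\nu))|Se_i|^2+O(\nu^2+1/K),\qquad|\bar Se_i|^2=m+O(\tilde\eta).\end{gathered}\tag{11}$$

Let $h$ be the largest column length of $E$ and $E\bar H$. While $h+\nu=o(1)$ and $|x|$ is bounded away from $1$, it follows that

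$$|m_i-m|\lesssim\tilde\eta+\sqrt m\,h+h^2+m\nu+\nu^2,\qquad\|A\|+\|F\|+\|d\|_\infty\lesssim\tilde\eta+h+\nu .\tag{12}$$

### 6.3 ROTATION-SYMMETRIC CASE

The term $\gamma I$ is much larger than the smallest singular values. The next lemma shows that it does not delay their growth on average.

**Lemma 6.3** *Let $e^t\le a^{-9/2}$. Let $V$ be a bounded solution on $[0,t]$ of an equation of the form of Eqn. 7, starting from a matrix of the form of Eqn. 6. Suppose $|\lambda(u)-1|\lesssim e^{-u/2}$, $|\gamma|\prec a^3$, $\|A\|\lesssim a^{5/2}$ and $\|F\|\lesssim a^{9/2}$. Then $\|I-V(t)V(t)^\top\|_2^2\prec e^{-t}$.*

**Proof** Let $\dot c=\lambda c-\gamma$ with $c(t)=0$, so that $|c|\prec a^3$. Substituting $V=Z-cI$ cancels $\gamma I$:

$$\dot Z=Z-ZZ^\top Z+A_1Z+ZA_2+F_2+\Pi(A_3Z+F_3).$$

Here $\|A_1\|+\|A_2\|\lesssim e^{-u/2}+a^{5/2}$, $\|F_2\|\lesssim a^{9/2}$, $\|A_3\|\lesssim1$ and $\|F_3\|\prec a^3$.

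The function

$$\chi_u(z)=\frac{1-z^2}{1+(e^{2(t-u)}-1)z^2}$$

is constant along solutions of $\dot z=z-z^3$. For bounded $z$, direct differentiation gives $(|z|+e^{-(t-u)})|\chi_u'|\lesssim|\chi_u|+e^{-2(t-u)}$. Hence $\Psi(u)=\tau(\chi_u(|Z(u)|)^2)$ satisfies

$$\dot\Psi\le C\epsilon(u)\big(\Psi+e^{-2(t-u)}\sqrt\Psi\big)+O_\prec\big((1+a^3e^{t-u})/K\big),$$

where $\epsilon(u)=e^{-u/2}+a^{5/2}+a^{9/2}e^{t-u}$. We have $\int\epsilon\lesssim1$, $\int\epsilon\,e^{-2(t-u)}\lesssim e^{-t/2}$ and $a^3e^t/K\le e^{-t}$. So $\Psi(t)\prec\Psi(0)+e^{-t}$.

By Eqn. 6, $Z(0)$ is $(1+a^2)^{-1/2}D_0(c'I+G)$ for a small $c'$, plus three errors. They are a matrix of rank two, a matrix of norm $\prec1/K+a^3\eta$, and $F_1$. For $z\ge a^{9/2}$, the number of singular values of $F_1$ above $z$ is $\prec\eta/z$, which is $o(Kz)$. Lemma 6.2(1) now shows that $O(Kz)$ singular values of $Z(0)$ are below $z$. Thus $\Psi(0)\lesssim e^{-t}$. ∎

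**Proof of Lemma 3.1** Assume $|x|\le a\log K$, so that $\lambda\ge1-O_\prec(a^4)$. With the same $\lambda$, the solution of $\dot Z=\lambda Z-ZZ^\top Z$ from $Z_0=cM$ is

$$Z=\sqrt\alpha\,Z_0(I+\beta Z_0^\top Z_0)^{-1/2},\qquad\alpha=e^{2\int\lambda},\quad\beta=2\textstyle\int\alpha .$$

Note that $\alpha\asymp1+\beta$. Let $t'$ be the time at which $\alpha=a^{-3}$.

The map $Z\mapsto ZZ^\top Z$ is the gradient of a convex function, so $\|\bar V-Z\|_2\prec\sqrt\alpha\,a^3$. By Lemma 6.2(1), $\tau((I+\beta Z_0^\top Z_0)^{-1})\lesssim\alpha^{-1/2}$ up to time $t'$. Since $\|\bar V\|_2=1$, this gives $\alpha/\beta=1+O(\alpha^{-1/2})+O_\prec(\sqrt\alpha\,a^3)$ when $\beta\ge1$. Consequently $m\lesssim\alpha^{-1/2}\lesssim e^{-t}$ and $\alpha\asymp e^{2t}$ on $[0,t']$. Lemma 6.2(3) gives $|x|\lesssim a$ there, and $x(t')=(\frac8{3\pi}+o(1))a$.

On $[t',t_1]$ assume also $m\le e^{-t/2}$. Lemma 6.3 improves this to $m\prec e^{-t}$. From Eqn. 9,

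$$\tfrac d{dt}\|\bar S\|_1\le-2\|\bar S\|_1+C(m+|\gamma|+1/K).$$

So $\|\bar S\|_1+|\dot x|\prec e^{-t}+a^3$, and $x$ changes by only $O_\prec(a^{3/2})$ after $t'$. This improves the assumption on $x$.

Finally, $\|\dot{\bar V}\|_2\prec e^{-t/2}$, and $\bar V-\Pi-P\bar VP$ has rank one. This gives the three displayed estimates. It also gives $\|\Omega-Z(t')\|_2=o(1)$, so equidistribution follows from Lemma 6.2(3). ∎

**Proof of Lemma 3.2** The solution has the stated form, with $\dot\zeta=\lambda\zeta-|\zeta|^2\zeta+\gamma$ pointwise on the circle. For $\zeta=ze^{i\theta}$ this reads

$$\dot z=\lambda z-z^3+\gamma\cos\theta,\qquad\dot\theta=-\gamma\sin\theta/z .$$

Let $\langle\cdot\rangle$ average over the eigenvalues of $\Omega$ on $n^\perp$, and put $y=\langle\cos\theta\rangle$.

Assume that $y\ge a/2$, that $|z-1|\le y^2$, and that each $\theta$ has moved by at most $1/100$. Then $\gamma\asymp y^3$ and $\lambda-1=O(y^4)$. By equidistribution, $\dot y=\gamma\langle\sin^2\theta/z\rangle\asymp\gamma$. The equation for $z$ is contracting, so $|z-1|\lesssim y^3$. Each $\theta$ moves by $O(\int\gamma)=O(y)$. This improves the assumptions.

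Differentiating both equations in the initial angle gives the same bounds for the derivatives, which proves (2). Now $\langle\sin^2\theta\rangle=\frac12+o(1)+O(y)$ gives (1), with $T=(6+o(1))/y(t_1)^2$.

At time $T$ the energy is $O(y_1^6)-\Phi(x)<0$. So $x$ and $\gamma$ stay above a positive constant afterwards. Fix $\epsilon>0$. Since $z\le3$, after a bounded time all but a fraction $\epsilon$ of the angles stay within $\epsilon$ of $0$. The energy is bounded below, so within a further bounded time there is an instant at which $\langle|\dot\zeta|^2\rangle\le\epsilon$.

The cubic $\lambda z-z^3+\gamma$ has exactly one nonnegative root. By compactness, $\zeta$ is close to that root in mean square when $\epsilon$ is small. The constraint $\langle|\zeta|^2\rangle=1$ forces the root to be close to $1$. This proves (3). ∎

### 6.4 GENERAL CASE

Let $q=PVn$. Then $Vn=n+q$ and $V^\top n=n$.

**Lemma 6.4** *Use the solution of Lemma 3.1, and let $\eta_1=\eta e^{C\sqrt{\log K}}$ with $C$ large. On $[0,t_1]$ we have $\|A\|+\|F\|+\nu\le\eta_1$ and $\|F\|\le a^{9/2}$. For $B,B'$ in any prescribed family of polynomially many bounded invariant matrices,*

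$$\max_i|EBe_i|^2\prec\eta_1^2e^t,\qquad\|B^\top EB'\|_S\prec\eta_1 .$$

*Moreover $|q(t_1)|\prec a^{3/2}$.*

**Proof** Let $t_*=\sqrt{\log K}$. Up to $t_*$, Eqns. 8, 10 and 12 and Gronwall's inequality give $\|E\|+\|A\|+\|F\|+\nu=o(\eta_1)$. After $t_*$, assume $\|A\|+\|F\|+\nu\le\eta_1$ and $\|E\|\le\theta:=1/\log K$.

*Columns.* Let $Q=E^2$, $Y=E\bar H\mathbf P$ and $Z=\mathbf P\bar H^2\mathbf P$. Expand Eqn. 10 in $\dot Q=E\dot E+\dot EE$, and use

$$-(E\bar HY+Y^\top\bar HE)\preceq2E\bar H^2E+\tfrac12Y^\top Y,\qquad-(E^2Y+Y^\top E^2)\preceq6E^4+\tfrac16Y^\top Y .$$

The term $2E\bar H^2E$ cancels against the expansion, and we obtain

$$\dot Q\preceq(2\lambda+C\theta)Q-ZQ-QZ+\tfrac23\mathbf P\bar HQ\bar H\mathbf P+(C\eta_1^2/\theta)I .$$

The linear part generates a flow that preserves positive semidefiniteness. So $Q\preceq\bar Q$, where $\bar Q$ solves the corresponding equality with $\bar Q(t_*)=\eta_1^2I$. Unlike $Q$, the matrix $\bar Q$ is invariant.

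Comparison with multiples of $I$ gives $\|\bar Q\|\prec\eta_1^2e^{2(t-t_*)}$, which improves the assumption on $\|E\|$. Taking traces and using $\bar S\preceq\frac18I+2\bar S^2$,

$$\tfrac d{dt}\tau(\bar Q)\le(2\lambda-\tfrac76+C\theta)\tau(\bar Q)+C(m+1/K)\|\bar Q\|+C\eta_1^2/\theta .$$

Hence $\tau(\bar Q)\prec\eta_1^2e^{t-t_*}$. Lemma 6.1(2) gives $|EBe_i|^2\prec\eta_1^2e^{t-t_*}$.

*Schur norm.* Call an invariant matrix *small* if $\|\cdot\|_2^2\prec e^{-t}$. Its rows and columns then have length $\prec e^{-t/2}$. The matrices $\bar H-J$, $I-\mathbf P$ and $(\lambda-1)I$ are small.

So Eqn. 10 reads $\dot E=-E-JEJ+\mathcal R$. Each term of $\mathcal R$ has norm $O(\eta_1)$, or contains $E$ twice, or contains $E$ and a small factor. In each case the column bound gives $\|B^\top\mathcal RB'\|_S\prec\eta_1$. The linear part has the semigroup

$$E\mapsto\tfrac12(E-JEJ)+\tfrac12e^{-2t}(E+JEJ),$$

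so Duhamel's formula gives $\|B^\top EB'\|_S\prec\eta_1$.

*Closing the assumptions.* Lemma 6.1(4) now gives $\|F\|\prec a^2\eta_1+\eta_1^2$ on all of $[0,t_1]$. After $t_*$, Eqns. 11 and 12 give $\|d\|_\infty+\|\phi[\rho^\circ]\|\prec\tilde\eta+\eta_1e^{-t_*/2}$. By Eqn. 8, $\|A\|+\|F\|+\nu=o(\eta_1)$.

*The vector $q$.* Take $v$ from Lemma 6.2(2) and let $\tilde q=PV(n-e^{-t}v)$. Then $|\tilde q(0)|\prec a^{3/2}$. Since $V^\top V=\Pi+V^\top PV$, Eqn. 7 gives

$$\dot{\tilde q}=(\lambda-1-PVV^\top P)\tilde q+O\big(a^3(1+e^{-t}|v|)\big).$$

Thus $|\tilde q(t_1)|\prec a^{3/2}$, and the same bound follows for $q(t_1)$. ∎

From time $t_1$ on we use the solution of Lemma 3.2. The operator norm of $E$ may now be of order one, so we need weaker norms.

Let $\mathcal A$ be the algebra of real $2\times2$ block matrices with blocks $\chi(\Omega)P+c\Pi$. Its norm is the smallest possible sum of $\|\chi\|_{C^1}+|c|$ over the blocks. A *test vector* is a column of a matrix in its unit ball. With $B,B'$ ranging over that ball, define

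$$[X]_1=\sup_B\max_i|XBe_i|,\qquad[X]_2=\sup_{B,B'}\|B^\top XB'\|_S .$$

A $C^1$ function has an absolutely convergent Fourier series, whose tail beyond frequency $k$ is $O(k^{-1/2})$. So Lemmas 6.1(1), 6.1(2) and 6.4, applied to powers of $\Omega$, hold uniformly over this ball.

We repeatedly use the following *product rule*. Consider a product of factors $H$, bounded elements of $\mathcal A$, and at least one factor $E$. It has

$$[\cdot]_1\lesssim[E]_1,\qquad[\cdot]_2\lesssim[E]_2+[E]_1^2.$$

To see this, expand $H=\bar H+E$ and use the leftmost and rightmost $E$ in each term.

**Lemma 6.5** *Let $\kappa=\varepsilon/100$ and*

$$\mathcal N_1=K^\kappa N_0(y/a)^{3+2\kappa},\qquad\mathcal N=\mathcal N_1+K^\kappa a^3e^{-(t-t_1)/4}.$$

*If $y_1$ is small enough, then on $[t_1,T]$,*

$$[E]_2+[E]_1^2+\nu+\|\tilde\mu-\lambda\|_\infty\le\mathcal N.\tag{13}$$

**Proof** Assume Eqn. 13. The constants below do not depend on $y_1$. Put $t_2=100\log K$ and $\omega=y+K^{-\kappa}$. Define an error rate and an accumulated error:

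$$\mathcal E=\omega y^2\mathcal N_1+K^{\kappa/4}N_0e^{-(t-t_2)_+/4},\qquad\mathcal B=\omega\mathcal N_1+K^{\kappa/2}N_0 .$$

We always have $\mathcal N_1\lesssim y^3K^{-\varepsilon/2}$. Before $t_2$ we have $y\asymp a$ and $y^2\mathcal N+\mathcal N^{3/2}\le N_0$. After $t_2$ we have $\mathcal N\asymp\mathcal N_1$. Since $dt\asymp dy/y^3$,

$$y^3\mathcal N+\mathcal N^2+y^2\mathcal N^{3/2}+1/K\lesssim\mathcal E,\qquad\mathcal E+y^2\mathcal N+\int_{t_1}^t\mathcal E\lesssim\mathcal B .$$

None of these functions decreases faster than $e^{-t/4}$. Convolution with $e^{-t/2}$ therefore preserves them up to a constant.

For a polynomial $p$, write $\Delta p=p(H)-p(\bar H)$. We use

$$p_0(z)=1-z^2,\qquad f(z)=z-z^3,\qquad\psi(z)=\tfrac12(5z^3-3z^5).$$

They satisfy $z=\psi-\frac12f+\frac32zp_0^2$. The polynomial $\psi$ has $\psi(\pm1)=\pm1$ and $\psi'(\pm1)=0$, so it is insensitive to the fast motion.

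**Step 1: initial values.** A symmetric invariant $X$ has $[X]_1^2\prec\|X\|_2^2$ and $[X]_2\prec\|X\|_1$. This follows from Lemma 6.1(2), after factoring through $|X|^{1/2}$ for the second bound.

Split $\Delta p$ at time $t_1$ into the error of Lemma 6.4 and the invariant difference between the two solutions of Eqn. 9. Use Lemma 3.1, and $|\psi(z)-1|\lesssim p_0(z)^2$ for bounded $z\ge0$. We obtain

$$[E]_1^2+[\Delta(p_0^2)]_2+[\Delta\psi]_2\prec N_0,\qquad[\Delta p]_2\prec a^3\ \text{ for each fixed }p.$$

With Eqns. 8 and 11, this shows that Eqn. 13 holds strictly at $t_1$.

Let $\xi_i=x_i-x$. Under Eqn. 13, Eqn. 11 and Lemma 6.1(4) give

$$\begin{gathered}\mathrm{off}+\|\xi\|_\infty+|m_i-m|\lesssim\mathcal N,\qquad\|\phi[\rho^\circ]\|\lesssim\mathcal N^2+y^6\mathcal N,\\F=\phi'(x)\,\mathrm{diag}(\xi)+O(\mathcal N^2),\qquad\|d\|_\infty\lesssim\tilde\eta+[\Delta(p_0^2)]_2+\mathcal E .\end{gathered}\tag{14}$$

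**Step 2: the mean direction.** Since $(I-VV^\top)n=-q$, Eqn. 7 gives

$$\dot q=(\lambda-2)q+P(I-VV^\top)q+O(\mathcal N).$$

Hence $\frac d{dt}|q|\le|\lambda-1||q|+C\mathcal N$. So $|q|\lesssim yK^{-\varepsilon/3}$ and $\mathcal N|q|^2\lesssim\mathcal E$.

Let $\mathbf q=(q,0)$, $\mathbf n=(n,0)$ and $\mathbf n'=(0,n)$. Let $\vartheta$ be the supremum of $|v^\top\mathbf q|$ over test vectors. Writing $S=\bar S+\Delta p_0$ in the same equation gives $\dot\vartheta\le-\vartheta/2+C\sqrt{\mathcal E}$. Also $\vartheta(t_1)\le[E]_1$, because $\mathbf q=E\mathbf n'$. So $\vartheta\lesssim\sqrt{\mathcal E}$.

Now use $H\mathbf n=\mathbf n'$, $H\mathbf n'=\mathbf n+\mathbf q$ and the product rule. For each fixed $j$ and each test vector $v$,

$$|v^\top H^j\mathbf q|+|v^\top H^j\mathbf n|\lesssim\sqrt{\mathcal E}.\tag{15}$$

**Step 3: average errors.** By Lemma 6.4 and Eqn. 14, Lemma 6.3 applies to $V$ at the time $t''$ with $e^{t''}=a^{-9/2}$. At that time the fraction of singular values below $1/\sqrt2$ is $\prec a^{9/2}$.

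Afterwards $\dot V-(V-VV^\top V)$ has operator norm $O(y^3+\mathcal N+|q|)$. This is small, so no singular value crosses $1/\sqrt2$ downward. The same difference has $\|\cdot\|_2\lesssim y^3+\mathcal N$. Therefore

$$\tfrac d{dt}\|S\|_2^2\le-\|S\|_2^2+O_\prec(y^{9/2}),$$

and $\|S\|_2^2\prec y^{9/2}$ after $t''$.

Since $|m_i-m|^2\lesssim\mathcal N(m_i+m)$ and $|Us|\lesssim\eta$, the mean of $d_i^2$ is $\prec\mathcal Ny^{9/2}$. Call a diagonal matrix $\mathbf D=\mathrm{diag}(D,0)$ *radial* if $|D_{ii}|\lesssim|r_i-1|+|\tilde\mu_i-\lambda|$. By Eqn. 8, a radial matrix satisfies

$$\|\mathbf D\|\lesssim\mathcal N,\qquad\text{and}\qquad\|\mathbf D\|_2^2\prec\mathcal Ny^{9/2}\ \text{ for }t\ge t_2.\tag{16}$$

**Step 4: negligible terms.** Call $X$ *negligible* if $[H^jXH^k]_2\lesssim\mathcal E$ for all fixed $j,k$. Matrices of norm $O(\mathcal E)$ are negligible, and so is $(\lambda-1)E$. By Eqn. 15, so are $\mathbf n\mathbf q^\top$ and $\mathbf nw^\top$ for any $w$ with $|w|\lesssim\mathcal N$.

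We claim that $\mathbf DS$ is negligible for radial $\mathbf D$. Since $S$ commutes with $H$ and $\|\bar S\|\lesssim y^3$, it suffices to bound $[H^j\mathbf DH^k\Delta p_0]_2$. The immediate bound is $\mathcal N^{3/2}$. It is enough if $t\le t_2$ or $y\ge K^{-5\kappa}$.

Otherwise, replace $H^j$ by $\bar H^j$ at a cost $O(\mathcal N^2)$. Each block of $B^\top\bar H^j$ is a bounded multiple of $I$ plus a matrix with entries $\prec\eta$. The multiples of $I$ contribute $O(\|\mathbf D\|\,[H^k\Delta p_0]_2)=O(\mathcal N^2)$. The other part, multiplied by $\mathbf D$, has rows of length $\prec\|\mathbf D\|_2$. By Eqn. 16 it contributes $\prec\mathcal Ny^{9/4}$, which is $O(K^{-\kappa}y^2\mathcal N)$. This proves the claim.

Put $D'=R^{-1}-I$ and $D=\mathrm{diag}(\tilde\mu-\lambda)-2D'$. Then

$$A=D+D'(I-VV^\top)+(I-VV^\top)D'+O(\mathcal E),$$

$$P(V-VV^\top V)=V-VV^\top V+nq^\top V .$$

Let $\Xi=\mathrm{sym}(\mathrm{diag}\,\xi)$ and $\Gamma=\mathrm{sym}(P[(\lambda-1)\bar V+\gamma I])$. The matrix $\Gamma$ has norm $O(y^3)$ in $\mathcal A$. The two flows become

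$$\dot{\bar H}=f(\bar H)+\Gamma,\qquad\dot H=f(H)+\Gamma+\mathbf DH+H\mathbf D+\phi'(x)\Xi+\text{negligible}.$$

Let $dp[X]$ be the derivative of $p$ at $H$ in the direction $X$. By the product rule, in the norm $[\cdot]_2$,

$$\tfrac d{dt}\Delta p=\Delta(p'f)+dp[\mathbf DH+H\mathbf D+\phi'(x)\Xi]+O(\mathcal E).\tag{17}$$

**Step 5: fast variables.** Take $p=p_0^2$, so that $p'f=-4f^2$. Every term of $dp$ contains a factor $S$, so the middle term of Eqn. 17 is $O(\mathcal E)$. The matrices $\bar S$ and $f(\bar H)$ have norm $O(y^3)$ in $\mathcal A$. Hence

$$\Delta(p_0^2)=(\Delta p_0)^2+O(\mathcal E),\qquad\Delta(f^2)=(\Delta f)^2+O(\mathcal E).$$

Evaluate Eqn. 17 on a test vector $v$ and integrate:

$$|(\Delta p_0)v|^2+4\int_{t_1}^t|(\Delta f)v|^2\lesssim\mathcal B.\tag{18}$$

It follows that $[\Delta(p_0^2)]_2+[\Delta(zp_0^2)]_2\lesssim\mathcal B$. Eqns. 14 and 8 then give

$$\nu+\|\tilde\mu-\lambda\|_\infty\lesssim\mathcal B.\tag{19}$$

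Next, $p_0'f=-2p_0+2p_0^2$ and $f'f=-2f+3zp_0^2$. For these two polynomials Eqn. 17 is a damped equation with forcing $O(\mathcal B)$. So

$$[\Delta p_0]_2+[\Delta f]_2\lesssim\mathcal B':=\mathcal B+K^{\kappa/2}a^3e^{-(t-t_1)/4}.\tag{20}$$

**Step 6: the slow variable.** We have $\psi'f=\frac{15}2zf^2$, so $\Delta(\psi'f)=\frac{15}2(\Delta f)H(\Delta f)+O(\mathcal E)$. Factoring through $L^2$ in time, Eqn. 18 shows that its integral has $[\cdot]_2\lesssim\mathcal B$.

The divided difference of $\psi$ equals $\frac12(1-zz')$ on $\{\pm1\}^2$. Hence $d\psi[X]$ is $\frac12(X-HXH)$ plus terms containing a factor $S$. For $X=\mathbf DH+H\mathbf D$ we have $X-HXH=S\mathbf DH+H\mathbf DS$, so $d\psi[X]$ is negligible. For $X=\phi'(x)\Xi$ we may drop the terms with $S$ and replace $H$ by $J$, at a cost $O(\mathcal E)$.

Using $E=\Delta\psi-\frac12\Delta f+\frac32\Delta(zp_0^2)$, we conclude that in $[\cdot]_2$,

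$$E(t)=\int_{t_1}^t(\Xi-J\Xi J)\,du+O(\mathcal B'),\qquad du:=\tfrac12\phi'(x)\,dt=(3+o(1)+O(y))\frac{dy}y .\tag{21}$$

**Step 7: the growth exponent.** We have $\xi_i=(V-\bar V)_{ii}+O(\tilde\eta+\nu)$. So the diagonal of the upper right block of Eqn. 21 reads

$$\xi(t)=\int_{t_1}^t(I-L)\xi\,du+O(\mathcal B'),\qquad L=\Omega\circ\Omega^\top .$$

By Cauchy–Schwarz, $\|L\|_{\infty\to\infty}\le1$. This alone would give the growth exponent $6$. To reach $3$ we use cancellation in $L^2$.

Since $\tau(\Omega)$ and $\tau(\Omega^2)$ are $o(1)$, Lemma 6.1 gives $L=L_0+L_1$ with $\|L_0\|_{\infty\to\infty}=o(1)$ and $\|L_1\|\prec\eta$. As $\|L_1^2\|_{\infty\to\infty}\le\sqrt K\|L_1\|^2=o(1)$, we get $\|L^2\|_{\infty\to\infty}=o(1)$. Therefore

$$\|e^{u(I-L)}\|_{\infty\to\infty}\le(1+u)e^{(1+o(1))u}.$$

Between levels $y'$ and $y$ this is $\lesssim(y/y')^{3+\kappa}$. Duhamel's formula yields

$$\|\xi\|_\infty\lesssim\mathcal B'+\int(y/y')^{3+\kappa}\mathcal B'\,du\lesssim(y+K^{-\kappa/2})\mathcal N .$$

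By Eqn. 21, $[E]_2$ obeys the same bound. So does $[E]_1^2$, by Eqn. 20 and $E^2=-\Delta p_0-\bar HE-E\bar H$. With Eqn. 19, the left side of Eqn. 13 is at most $C(y_1+K^{-\kappa/2})\mathcal N$. For small $y_1$ this improves the assumption. ∎

The last lemma removes the remaining error, even if its operator norm is of order one.

**Lemma 6.6** *There is a constant $c_0>0$ with the following property. Suppose that Lemma 2.1 applies up to time $t_3$, that $\|PV(t_3)\|\le3$, and that all rows and columns of $V(t_3)-I$ have length at most $c_0$. Then $\|W(t)-I\|\lesssim e^{-(t-t_3)/4}$ for all $t\ge t_3$.*

**Proof** Use Eqn. 7 with $x=1$, $m=0$, $\gamma=b$ and $\lambda=1-b$. Now write $E=V-I$, and let $h$ be its largest row or column length. Then

$$\dot E=P[-bE-(E+E^\top+EE^\top)(I+E)+AV+F].$$

The angles $\theta_i=\arccos x_i$, as well as $\sqrt{m_i}$, $\mathrm{off}$ and $\nu$, are $O(h+1/K)$. So $\|A\|+\|F\|\lesssim h+\eta$, and $\dot h\lesssim h+\eta$.

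Let $Ev=zv'$ for a top singular triple, and let $c=v^\top v'$. Splitting $v$ and $v'$ along each other gives $v^\top Ev'\ge z(2c^2-1)$. Hence

$$v'^\top(E+E^\top+EE^\top)(I+E)v\ge z(z+c)(z+2c)\ge-z/4 .$$

Since $Pv'=v'$ and $b-\frac14>0.3$,

$$\tfrac d{dt}\|E\|\le-0.3\|E\|+\|AV+F\|.\tag{22}$$

After a time $T_0$ we thus have $\|E\|\lesssim e^{-0.3T_0}+e^{CT_0}(c_0+\eta)$. Choosing $T_0$ and then $c_0$ makes $\|E\|$ smaller than any prescribed constant.

Let $\nu'=\max|r_i-\bar r|$. Since $\Phi(x_i)-\Phi(1)=O(\theta_i^2)$, Eqns. 4 and 5 give

$$\dot\nu'\le-b\nu'+C(h^2+\eta),\qquad\tilde\mu_i-\lambda=b-\phi(x_i)+O(\nu'+h^2+\eta).$$

The first-order diagonal terms of $AV$ and $F$ therefore cancel, and $\|AV+F\|\le C_1(\nu'+\|E\|^2+\eta)$. By Eqn. 22, once $\|E\|+4C_1\nu'$ is small, it decays at rate $1/4$ down to $O(\eta)$. So for all $t\ge t_3$,

$$\|W-I\|\lesssim e^{-(t-t_3)/4}+\eta.\tag{23}$$

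By Eqn. 4, $|\ell|$ also becomes and remains small after a bounded time.

Finally put $E=W-I$. The first form of Eqn. 3 expands, in Frobenius norm, as

$$\dot E=-\tfrac{\pi K}2\Pi E+\ell U-\tfrac\pi2E+\big(\mathrm{diag}(E)-(E^\circ)^\top\big)+O(\|E\|\,\|E\|_F).$$

Here the term $-\theta_i$ from $\arcsin x_i$ has cancelled the term $\sin\theta_i$ in $\Lambda_i$. The bracket has Frobenius norm $\|E\|_F$. Also $\operatorname{tr}(U^\top E)=-\ell+\sum_i(1-x_i)$. Therefore

$$\tfrac12\tfrac d{dt}\|E\|_F^2\le-(b-C\|E\|-C|\ell|)\|E\|_F^2 .$$

As $b>\frac12$, we get $\|W-I\|\lesssim\sqrt Ke^{-(t-t_3)/2}$. The geometric mean of this bound and $\eta$ is $e^{-(t-t_3)/4}$, so the term $\eta$ in Eqn. 23 can be dropped. ∎

**Proof of Theorem 4.1** Fix $y_1$ as in Lemma 6.5 and take $T$ from Lemma 3.2. Up to time $t_1$ all cosines are $O(a)$, by Lemmas 2.1, 3.1 and 6.4. On $[t_1,T]$ they are $O(y)$ by Lemma 6.5, and $y\lesssim(1+T-t)^{-1/2}$ by Lemma 3.2(1). This proves (1).

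At time $T$ we have $[E]_1^2+\nu\lesssim K^{-\varepsilon/2}$. By Lemma 3.2(3), $x$ first reaches $1-c_0^2/4$ at a time $t_3=T+O(1)$. On $[T,t_3]$ the function $\zeta_t$ stays bounded in $C^1$. So Eqns. 8, 10 and 12, the product rule and Gronwall's inequality give $[E]_1+\nu=o(1)$ there.

At time $t_3$ we have $\|\bar V-I\|_2^2=2-2x=c_0^2/2$. By Lemma 6.1(1), every row and column of $V-I$ has squared length $c_0^2/2+o(1)$. Lemma 6.6 now proves (2). ∎
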